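# From Normalized Weights to Asymptotic Normality in Master Protocol Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a master protocol trial, the interventions open to a participant and their assignment probabilities depend on baseline characteristics and enrollment time. Qian et al. (2024) proposed six estimators of treatment effects for such trials and showed that each is asymptotically normal with an explicit covariance matrix. Their proof proceeds case by case. For post-stratification it uses conditional central limit theorems, a Lindeberg verification, and an asymptotic independence argument. This article gives one short proof for all six estimators. An exact identity writes each estimator as an average of independent, identically distributed terms plus a negligible remainder. A single matrix identity then yields all six covariance formulas. We also make explicit the regularity conditions that the original statement leaves implicit, and show by example that they cannot simply be dropped.

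## 1 Introduction

### 1.1 Background

Master protocols allow several interventions to be studied within one trial infrastructure (Woodcock and LaVange, 2017). Arms may open and close at different times and have different eligibility criteria, so a direct comparison of arm means can be confounded. Qian et al. (2024) defined treatment effects on the *entire concurrently eligible* (ECE) population and studied six estimators:

- inverse probability weighting (IPW) and its stabilized version (SIPW);
- their augmented versions (AIPW and SAIPW);
- post-stratification without and with covariate adjustment (PS and APS).

Their main result, Theorem 1, gives the limit law of each estimator without requiring a correct outcome model. Their variance estimators and efficiency comparisons rest on it. Our purpose is to simplify its proof.

### 1.2 Two sources of difficulty

*1. How should the random stratum counts be handled?*

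The original proof splits the error of PS and APS into within-stratum and between-stratum parts. It proves a central limit theorem for the first part conditionally on all strata and assignments, proves another for the second part, and then shows that the two limits are independent.

We need none of these steps. When weights are normalized within cells, an augmented estimator is unchanged if a constant is added to the working model on a cell. We choose the constants so that the residual has mean zero on each cell. The normalizing factors tend to one and now multiply centered averages, so they can be dropped. The six estimators differ only in the choice of cells and in whether the working model is zero.

*2. How should the covariance matrices be computed?*

The original proof finds diagonal and off-diagonal entries separately, through conditional variance calculations that change with the estimator. We expand one outer product. Since nobody is assigned to two arms, every limiting covariance matrix equals

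$$
\operatorname{diag}\{E(w_a^2r_a^2)\}+\operatorname{Var}(\mathbf Y)-E(\mathbf r\mathbf r^T),
$$

where $w_a$ is the inverse probability weight of arm $a$, $\mathbf Y$ is the pair of potential outcomes, and $\mathbf r$ is the pair of residuals. The six formulas are read off from this expression.

### 1.3 Prior work

The weighting estimators go back to Horvitz and Thompson (1952), Hájek (1971), and Robins et al. (1994). Analyzing calibrated weights through residuals is a classical device in survey sampling (Deville and Särndal, 1992), and our first step is an instance of it. Exact relations between weighted, normalized, and augmented estimators also appear in Słoczyński et al. (2023) and Zhao (2026).

In clinical trials, Bannick et al. (2024) proved asymptotic linearity of a normalized AIPW estimator when allocation proportions are constant. The stratumwise shift of the working model that we use is the limit of their "$Z$-calibration." Qian et al. (2024) use centering and Slutsky's theorem for SIPW and SAIPW. They also observe that APS equals AIPW with sample assignment proportions, although their limit theorem for APS takes the conditional route described above.

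The closest later work is Wan et al. (2026), which extends five of the six estimators to trials with re-enrollment and states an influence function for each. With one episode, those influence functions agree with ours, so we do not claim them as new. Their theorem omits SAIPW and leaves each covariance matrix as the variance of an influence function. This comparison refers to their main text; we have not examined their appendix. Our contribution is a single derivation of all six expansions together with their closed-form covariance matrices.

### 1.4 Outline of the article

Sections 2 and 3 define the estimand and the estimators. Section 4 states the theorem, and Section 5 summarizes. In the Supplement, Section S1 discusses the regularity conditions and Section S2 gives the complete proof.

## 2 Estimand

### 2.1 Randomization procedure

Let $\mathbf W$ collect the observed baseline variables, let $A\in\{1,\dots,J\}$ be the assigned arm, and let $Y^{(1)},\dots,Y^{(J)}$ be the potential outcomes. The observed outcome is $Y=Y^{(A)}$ (consistency). The $n$ participants are independent copies of $(\mathbf W,Y^{(1)},\dots,Y^{(J)},A)$, which has finite second moments.

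**Assumption 1 (Randomization).** For some variable $Z$ included in $\mathbf W$ and every arm $a$, we have $A\perp(\mathbf W,Y^{(a)})\mid Z$, and the probability $\pi_a(Z)=P(A=a\mid Z)$ is known.

### 2.2 Population and treatment effect

Fix two distinct arms $j$ and $k$. From now on, $a$ and $b$ range over $\{j,k\}$. Membership in the ECE population is indicated by

$$
R=I\{\pi_j(Z)>0,\ \pi_k(Z)>0\},\qquad p=P(R=1)>0 .
$$

Write $E_{jk}$, $\operatorname{Var}_{jk}$, and $\operatorname{Cov}_{jk}$ for moments given $R=1$. The estimand is

$$
\boldsymbol\vartheta=(\theta_j,\theta_k)^T=E_{jk}(\mathbf Y),\qquad \mathbf Y=(Y^{(j)},Y^{(k)})^T .
$$

Our $\theta_j,\theta_k$ are the $\theta_{jk},\theta_{kj}$ of Qian et al. (2024), and we shorten other subscripts in the same way.

## 3 Estimation Methods

Let $n_{jk}=\sum_iR_i$, and let $\mathbb Pg=n_{jk}^{-1}\sum_{i:R_i=1}g_i$ be the average of a variable $g$ over the concurrently eligible participants.

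### 3.1 Inverse probability weighting

Put $w_a=I(A=a)/\pi_a(Z)$ when $R=1$, and $w_a=0$ otherwise. Assumption 1 gives $P(A=a\mid\mathbf W,Y^{(a)})=\pi_a(Z)$, and $R$ is a function of $\mathbf W$. Together with consistency, this gives

$$
E_{jk}(w_a\mid \mathbf W,Y^{(a)})=1,\qquad w_aY=w_aY^{(a)},\qquad w_jw_k=0. \tag{1}
$$

Let $\hat\mu_a=\hat\mu_a(\mathbf X)$ be a fitted, possibly misspecified, working model for arm $a$, based on covariates $\mathbf X\subset\mathbf W$. The augmented estimators are

$$
\hat\theta_a^{\rm aipw}=\mathbb P\{w_a(Y-\hat\mu_a)\}+\mathbb P\hat\mu_a,
\qquad
\hat\theta_a^{\rm saipw}=\frac{\mathbb P\{w_a(Y-\hat\mu_a)\}}{\mathbb Pw_a}+\mathbb P\hat\mu_a .
$$

Taking $\hat\mu_a=0$ gives $\hat\theta_a^{\rm ipw}$ and $\hat\theta_a^{\rm sipw}$.

### 3.2 Post-stratification

For PS and APS, a function $S$ of $Z$ divides the ECE population into finitely many strata of positive probability. On each stratum, $\pi_j(Z)$ and $\pi_k(Z)$ are constant, and we write their values as $\pi_a(S)$. Suppose stratum $h$ has $n^{(h)}$ participants, of whom $n_a^{(h)}$ are in arm $a$. Then

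$$
\hat\theta_a^{\rm aps}=\sum_h\frac{n^{(h)}}{n_a^{(h)}}\,\mathbb P\{I(S=h,\,A=a)(Y-\hat\mu_a)\}+\mathbb P\hat\mu_a .
$$

Taking $\hat\mu_a=0$ gives $\hat\theta_a^{\rm ps}$.

Any of the six estimators may be defined arbitrarily when a denominator is zero, an event whose probability tends to zero.

## 4 Asymptotic Theory

### 4.1 Regularity conditions

Let $E_X$ denote integration over a new $\mathbf X$, with the fitted functions held fixed.

**Assumption 2 (Stability).** For each $a$, there is a square-integrable $\mu_a=\mu_a(\mathbf X)$ such that $E_X(\hat\mu_a-\mu_a)^2\to0$ in probability. Moreover, some Donsker class $\mathcal F_a$ contains $\mu_a$ and, with probability tending to one, $\hat\mu_a$.

For nonparametric models, Qian et al. (2024) require a square-integrable envelope, a finite uniform entropy integral, and suitable measurability. These are the hypotheses of Theorem 2.5.2 of van der Vaart and Wellner (1996), whose conclusion is that the class is Donsker. Their condition therefore implies ours.

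For parametric models they state no complexity condition, but their proof uses the Donsker property there too. We accordingly read "parametric" in its usual regular sense. For instance, it suffices that the model be Lipschitz in a bounded parameter, with a square-integrable Lipschitz constant (van der Vaart, 1998, Example 19.7). This covers linear and logistic models with convergent coefficients.

The original statement is also silent about arbitrarily small assignment probabilities, for which we use the following convention.

**Condition 1.** (i) The expectations in the asserted covariance matrix are finite. (ii) For AIPW and SAIPW only, $w_j$ and $w_k$ are bounded.

Condition 1 holds automatically for PS and APS. It holds for all six estimators when $Z$ takes finitely many values, as in the trials considered by Qian et al. (2024). Part (i) is needed for the theorem to have a meaning. If part (ii) is simply deleted, the theorem is false (Section S1). Section S2.2 relaxes part (ii) to cover every case of unbounded weights in which the original argument is valid.

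### 4.2 Asymptotic normality

Write $\operatorname{diag}\{x_a\}$ for the diagonal matrix with entries $x_j,x_k$. Let $\boldsymbol\delta=(\delta_j,\delta_k)^T$, where $\delta_a=E_{jk}\{w_a(Y-\mu_a)\}$. Define $2\times2$ matrices $\boldsymbol\Lambda$, $\boldsymbol\Lambda(S)$, and $\boldsymbol\Gamma$ by

$$
\begin{aligned}
\Lambda_{ab}&=\operatorname{Cov}_{jk}(w_aY,\mu_b)+\operatorname{Cov}_{jk}(w_bY,\mu_a)-\operatorname{Cov}_{jk}(\mu_a,\mu_b),\\
\Lambda_{ab}(S)&=\operatorname{Cov}_{jk}(Y,\mu_b\mid A=a,S)+\operatorname{Cov}_{jk}(Y,\mu_a\mid A=b,S)-\operatorname{Cov}_{jk}(\mu_a,\mu_b\mid S),\\
\Gamma_{ab}&=\operatorname{Cov}_{jk}\{E_{jk}(Y\mid A=a,S),\,E_{jk}(Y\mid A=b,S)\}.
\end{aligned}
$$

**Theorem 1 (Qian et al., 2024).** *Suppose that consistency, Assumption 1, and Condition 1 hold, and that Assumption 2 holds when a working model is used. For each of the six estimators $\hat{\boldsymbol\vartheta}^\star=(\hat\theta_j^\star,\hat\theta_k^\star)^T$,*

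$$
n_{jk}^{1/2}(\hat{\boldsymbol\vartheta}^\star-\boldsymbol\vartheta)\xrightarrow{d}N(\mathbf 0,\boldsymbol\Sigma^\star)\qquad\text{as }n\to\infty,
$$

*where*

$$
\begin{aligned}
\text{(a)}\quad&\boldsymbol\Sigma^{\rm ipw}=E_{jk}\big[\operatorname{diag}\{w_a^2Y^2\}\big]-\boldsymbol\vartheta\boldsymbol\vartheta^T,\\
\text{(b)}\quad&\boldsymbol\Sigma^{\rm sipw}=E_{jk}\big[\operatorname{diag}\{w_a^2(Y-\theta_a)^2\}\big],\\
\text{(c)}\quad&\boldsymbol\Sigma^{\rm aipw}=E_{jk}\big[\operatorname{diag}\{w_a^2(Y-\mu_a)^2\}\big]+\boldsymbol\Lambda-\boldsymbol\delta\boldsymbol\delta^T,\\
\text{(d)}\quad&\boldsymbol\Sigma^{\rm saipw}=E_{jk}\big[\operatorname{diag}\{w_a^2(Y-\mu_a-\delta_a)^2\}\big]+\boldsymbol\Lambda,\\
\text{(e)}\quad&\boldsymbol\Sigma^{\rm ps}=E_{jk}\Big[\operatorname{diag}\Big\{\frac{\operatorname{Var}_{jk}(Y\mid A=a,S)}{\pi_a(S)}\Big\}\Big]+\boldsymbol\Gamma,\\
\text{(f)}\quad&\boldsymbol\Sigma^{\rm aps}=E_{jk}\Big[\operatorname{diag}\Big\{\frac{\operatorname{Var}_{jk}(Y-\mu_a\mid A=a,S)}{\pi_a(S)}\Big\}\Big]+E_{jk}\{\boldsymbol\Lambda(S)\}+\boldsymbol\Gamma .
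\end{aligned}
$$

The proof is in Section S2. It uses the law of large numbers, the ordinary central limit theorem, and Slutsky's theorem. To replace $\hat\mu_a$ by $\mu_a$, it uses the same textbook equicontinuity lemma as the original proof.

The proof needs independence from $A$ for only one potential outcome at a time, which is what Assumption 1 provides. By contrast, the original calculation of the off-diagonal entry in (c) conditions on both potential outcomes together.

## 5 Summary and Recommendations

The six estimators are one estimator whose weights are normalized nowhere, over the whole ECE population, or within strata. To first order, normalizing over a cell just centers the residual on that cell. For a variant that normalizes over another fixed finite partition of the baseline variables, we recommend identifying the centered residual and substituting it into (S4) below. No new limit theorem is needed.

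## References

Bannick, M. S., Shao, J., Liu, J., Du, Y., Yi, Y., and Ye, T. (2024). A general form of covariate adjustment in randomized clinical trials. arXiv:2306.10213.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87:376–382.

Hájek, J. (1971). Comment on a paper by D. Basu. In *Foundations of Statistical Inference*. Holt, Rinehart and Winston.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685.

Qian, Y., Yi, Y., Shao, J., Yi, Y., Levin, G., Mayer-Hamblett, N., Heagerty, P. J., and Ye, T. (2024). From estimands to robust inference of treatment effects in master protocol trials. arXiv:2411.12944.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866.

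Słoczyński, T., Uysal, S. D., and Wooldridge, J. M. (2023). Covariate balancing and the equivalence of weighting and doubly robust estimators of average treatment effects. arXiv:2310.18563.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wan, S., Qian, Y., Yi, Y., Mayer-Hamblett, N., Heagerty, P. J., and Ye, T. (2026). Evolving longitudinal patient histories and re-enrollment in master protocol trials. arXiv:2604.25064.

Woodcock, J. and LaVange, L. M. (2017). Master protocols to study multiple therapies, multiple diseases, or both. *New England Journal of Medicine*, 377:62–70.

Zhao, J. (2026). Optimal control variates for survey sampling and causal inference. arXiv:2608.15333.

---

# Supplementary Material

## S1 Additional results

The following examples explain the conventions of Section 4.1. They are not used in the proof. In both, $J=2$, the variable $\mathbf W=\mathbf X=Z$ is uniform on $(0,1)$, all outcomes are zero, and $\hat\mu_k=\mu_k=\mu_j=0$. Thus $\boldsymbol\vartheta$ and the covariance matrices in Theorem 1 are zero.

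**AIPW and SAIPW need some control of the weights.** Let $\pi_j(z)=z^4$ and $\hat\mu_j(x)=I(x\le n^{-1/4})$. Assumption 2 holds, even in its uniform entropy form, because half-lines form a VC class. The expected number of participants in arm $j$ with $Z_i\le n^{-1/4}$ is $n^{-1/4}/5$. Hence, with probability tending to one, all residuals in arm $j$ vanish and

$$
\hat\theta_j^{\rm aipw}=\hat\theta_j^{\rm saipw}=\mathbb P\hat\mu_j=n^{-1/4}\{1+o_p(1)\}.
$$

Both estimators diverge when multiplied by $n^{1/2}$.

**A parametric model needs some regularity.** Let $\pi_j=1/2$, and let $\hat\mu_j$ be the indicator of the finite set $\{Z_i:A_i=k\}$. Then $E_X\hat\mu_j^2=0$. A finite sequence of real numbers can be encoded measurably by one real number, so this is formally a one-parameter model. Yet the residuals in arm $j$ vanish almost surely, and all three adjusted estimators of $\theta_j=0$ converge to $1/2$.

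## S2 Technical proofs

We use two standard facts about an independent sample $O_1,\dots,O_n$ from a law $P$.

- **(E1)** If $\mathcal F$ is Donsker, $\sup_{g\in\mathcal F}|\int g\,dP|<\infty$, and $u$ is bounded and measurable, then $\{ug:g\in\mathcal F\}$ is Donsker (van der Vaart and Wellner, 1996, Example 2.10.10).
- **(E2)** If a random function $\hat g$ takes values in a Donsker class, $g\in L_2(P)$, and $\int(\hat g-g)^2dP=o_p(1)$, then $n^{-1}\sum_i(\hat g-g)(O_i)=\int(\hat g-g)\,dP+o_p(n^{-1/2})$ (van der Vaart, 1998, Lemma 19.24).

### S2.1 Proof of Theorem 1

For IPW, SIPW, and PS, set $\hat\mu_a=\mu_a=0$. Since $n_{jk}/n\to p$, the law of large numbers gives $\mathbb Pg\to E_{jk}g$ for integrable $g$. For a square-integrable vector $g$, the central limit theorem gives

$$
n_{jk}^{1/2}(\mathbb Pg-E_{jk}g)=\Big(\frac n{n_{jk}}\Big)^{1/2}n^{-1/2}\sum_{i=1}^nR_i(g_i-E_{jk}g)\xrightarrow{d}N\{\mathbf 0,\operatorname{Var}_{jk}(g)\}. \tag{S1}
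$$

**Step 1: An exact identity.** Fix an arm $a$ and drop its subscript. Define a collection of cells $C$ as follows:

- for IPW and AIPW, there are no cells;
- for SIPW and SAIPW, the only cell is the ECE population;
- for PS and APS, the cells are the strata.

Let $I_C$ be the indicator of $C$, and put

$$
\rho_C=\frac{\mathbb P\{(1-w)I_C\}}{\mathbb P(wI_C)},\qquad \hat w=w\Big(1+\sum_C\rho_CI_C\Big).
$$

In the three cases, $\hat w$ equals $w$, $w/\mathbb Pw$, and $I(A=a)\,n^{(S)}/n_a^{(S)}$, respectively. In the last case the constant $\pi_a(S)$ has cancelled. Therefore every estimator satisfies

$$
\hat\theta=\mathbb P\{\hat wY^{(a)}+(1-\hat w)\hat\mu\},\qquad\text{and}\qquad \mathbb P\{(1-\hat w)I_C\}=0\ \text{ for each cell } C .
$$

So $\hat\theta$ is unchanged if we add to $\hat\mu$ the function $\beta=\sum_CI_C\,E_{jk}(Y^{(a)}-\mu\mid C)$. Define

$$
f=\mu+\beta,\qquad r=Y^{(a)}-f,\qquad \psi=wr+f,\qquad \Delta=\hat\mu-\mu .
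$$

Replacing $\hat\mu$ by $\hat\mu+\beta=f+\Delta$ gives $\hat\theta=\mathbb P(\hat wr+f)+\mathbb P\{(1-\hat w)\Delta\}$, that is,

$$
\hat\theta=\mathbb P\psi+\sum_C\rho_C\,\mathbb P(I_Cwr)+\mathbb P\{(1-w)\Delta\}-\sum_C\rho_C\,\mathbb P(I_Cw\Delta). \tag{S2}
$$

**Step 2: The last three terms of (S2) are $o_p(n^{-1/2})$.** Both $f$ and $r$ are square-integrable. So is $wr$, by Condition 1(i) in (a)–(d) and because $w$ is bounded in (e)–(f).

By (1) and the law of large numbers, $\rho_C=o_p(1)$. By (1) and the choice of $\beta$, we have $E_{jk}(I_Cwr)=E_{jk}(I_Cr)=0$. Hence $\mathbb P(I_Cwr)=O_p(n^{-1/2})$ by (S1), which disposes of the first sum.

The other two terms occur only for AIPW, SAIPW, and APS, where $w$ is bounded. The Donsker class $\{g\in\mathcal F:E_X(g-\mu)^2\le1\}$ has bounded means and contains $\hat\mu$ with probability tending to one. For any bounded $v=v(\mathbf W,A)$, apply (E1) with $u=Rv$ and then (E2) with $\hat g=u\hat\mu$ and $g=u\mu$. This gives

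$$
\mathbb P(v\Delta)=\frac{np}{n_{jk}}\,E_{jk}(v\Delta)+o_p(n^{-1/2}), \tag{S3}
$$

where the expectation holds the function $\Delta$ fixed.

- For $v=1-w$, the expectation is zero by (1). Hence $\mathbb P\{(1-w)\Delta\}=o_p(n^{-1/2})$.
- For $v=I_Cw$, the expectation equals $E_{jk}(I_C\Delta)$, whose absolute value is at most $(E_X\Delta^2/p)^{1/2}=o_p(1)$. Also $\rho_C=O_p(n^{-1/2})$, by (S1) applied to its numerator. Hence the last sum is $o_p(n^{-1/2})$.

Restoring subscripts, we have $\hat{\boldsymbol\vartheta}^\star=\mathbb P\boldsymbol\psi+o_p(n^{-1/2})$, where $\boldsymbol\psi=(\psi_j,\psi_k)^T$. By (1), $E_{jk}\psi_a=E_{jk}(r_a+f_a)=\theta_a$. Thus (S1) proves asymptotic normality, with $\boldsymbol\Sigma^\star=\operatorname{Var}_{jk}(\boldsymbol\psi)$.

**Step 3: The covariance matrix.** Expand $\psi_a\psi_b=(w_ar_a+f_a)(w_br_b+f_b)$. Since $r_af_b$ is a function of $(\mathbf W,Y^{(a)})$, (1) removes the weight from each cross term:

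$$
\begin{aligned}
E_{jk}(\psi_a\psi_b)&=E_{jk}(w_aw_br_ar_b)+E_{jk}(r_af_b+f_ar_b+f_af_b)\\
&=E_{jk}(w_aw_br_ar_b)+E_{jk}(Y^{(a)}Y^{(b)})-E_{jk}(r_ar_b).
\end{aligned}
$$

Subtract $\theta_a\theta_b$ and use $w_jw_k=0$. With $\mathbf r=(r_j,r_k)^T$, this gives

$$
\boldsymbol\Sigma^\star=E_{jk}\big[\operatorname{diag}\{w_a^2r_a^2\}\big]+\operatorname{Var}_{jk}(\mathbf Y)-E_{jk}(\mathbf r\mathbf r^T). \tag{S4}
$$

It remains to read off the formulas. Let $\boldsymbol\varepsilon=\mathbf Y-(\mu_j,\mu_k)^T$. By (1), $E_{jk}\boldsymbol\varepsilon=\boldsymbol\delta$ and $\operatorname{Cov}_{jk}(w_aY,\mu_b)=\operatorname{Cov}_{jk}(Y^{(a)},\mu_b)$. Bilinearity then gives

$$
\boldsymbol\Lambda=\operatorname{Var}_{jk}(\mathbf Y)-\operatorname{Var}_{jk}(\boldsymbol\varepsilon).
$$

*No cells.* Here $\mathbf r=\boldsymbol\varepsilon$, so $E_{jk}(\mathbf r\mathbf r^T)=\operatorname{Var}_{jk}(\boldsymbol\varepsilon)+\boldsymbol\delta\boldsymbol\delta^T$. Then (S4) is (c).

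*One cell.* Here $\mathbf r=\boldsymbol\varepsilon-\boldsymbol\delta$, so $E_{jk}(\mathbf r\mathbf r^T)=\operatorname{Var}_{jk}(\boldsymbol\varepsilon)$. Then (S4) is (d).

*Strata.* Here $\mathbf r=\boldsymbol\varepsilon-E_{jk}(\boldsymbol\varepsilon\mid S)$ and $w_a^2=w_a/\pi_a(S)$. By (1) and the law of total variance for $\mathbf Y$, (S4) becomes

$$
E_{jk}\Big[\operatorname{diag}\Big\{\frac{\operatorname{Var}_{jk}(\varepsilon_a\mid S)}{\pi_a(S)}\Big\}\Big]
+E_{jk}\big\{\operatorname{Var}_{jk}(\mathbf Y\mid S)-\operatorname{Var}_{jk}(\boldsymbol\varepsilon\mid S)\big\}
+\operatorname{Var}_{jk}\{E_{jk}(\mathbf Y\mid S)\}.
$$

On the ECE population, $P(A=a\mid\mathbf W,Y^{(a)})=\pi_a(S)$ depends only on $S$. Hence the law of $(\mathbf X,Y^{(a)})$ given $S$ equals the law of $(\mathbf X,Y)$ given $A=a$ and $S$. The three terms above are therefore the three terms of (f), the middle one by the same bilinearity as for $\boldsymbol\Lambda$.

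Finally, when $\mu_j=\mu_k=0$ we have $\boldsymbol\Lambda=\boldsymbol\Lambda(S)=\mathbf 0$ and $\boldsymbol\delta=\boldsymbol\vartheta$. The three formulas then reduce to (a), (b), and (e). ∎

### S2.2 Unbounded weights for AIPW and SAIPW

Condition 1(ii) was used only for the last two terms of (S2). Together they equal $\mathbb P\{(1-\hat w)\Delta\}$, which is exactly the difference between the estimator computed with $\hat\mu$ and the one computed with $\mu$. Under Condition 1(i), our proof therefore gives (c) and (d) for arbitrary weights whenever this difference is $o_p(n^{-1/2})$. The proofs of (c) and (d) in Qian et al. (2024) begin by asserting that it is, so we lose no case in which their argument is valid.

Here is a sufficient condition that allows unbounded weights. For each arm, suppose that $\mathcal F$ is pointwise measurable and has a finite uniform entropy integral relative to an envelope $G$ with

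$$
E_{jk}\big[\{1+G^2(\mathbf X)\}/\pi_a(Z)\big]<\infty .
$$

Let $u=Rv$, where $v=1-w$ or $v=w$. Then $E\{u^2(1+G^2)\}<\infty$. Reweighting each finitely supported measure by $u^2$ shows that the pointwise measurable class $u\mathcal F$, with envelope $|u|G$, obeys the same entropy bound as $\mathcal F$. It is therefore Donsker by Theorem 2.5.2 of van der Vaart and Wellner (1996).

When $\hat\mu\in\mathcal F$, we have for every $K>0$

$$
E(u^2\Delta^2)\le K^2E_X\Delta^2+4E\{u^2G^2I(|u|>K)\}.
$$

Letting $n\to\infty$ and then $K\to\infty$ shows that $E(u^2\Delta^2)=o_p(1)$, so (E2) again gives (S3). Since $E_{jk}w^2=E_{jk}\{1/\pi_a(Z)\}<\infty$, we still have $\rho_C=O_p(n^{-1/2})$. The rest of the proof is unchanged.
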